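# PRIORITY-OBLIVIOUS EXPLAINABLE CLUSTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A priority-aware threshold tree explains a $k$-medians clustering while giving important centers a competitive ratio better than the usual $\Theta(\log k)$. Its cuts are chosen with the priorities in hand. We ask what can be achieved when the cuts must be fixed first, and only the leaf labels may depend on the priorities.

We construct one random tree with $O(k\sqrt{\log k})$ leaves that can be labeled, for any ranking of the centers, so that the center of rank $i$ has competitive ratio $O(\sqrt{\log k}+\log i)$. This is optimal at every rank among trees with $k\operatorname{polylog}k$ leaves. We also determine the trade-off for the top center. With $Bk$ leaves, where $10\sqrt{\ln k}\le B\le k$, its optimal ratio is $\Theta(\min\{\sqrt{\log k},\ \log k/\log B\})$.

## 1 INTRODUCTION

In explainable $k$-medians (Moshkovitz, Dasgupta, Rashtchian, and Frost, 2020), we are given a set $C\subseteq\mathbb R^d$ of $k$ reference centers. We replace the nearest-center rule by a decision tree whose nodes compare one coordinate with a threshold and whose leaves are labeled with centers. With $k$ leaves, the optimal competitive ratio under the $\ell_1$ norm is $\Theta(\log k)$.

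The paper *Priority-Aware Explainable Clustering* (Anonymous, 2026) showed that a few more leaves buy much better guarantees for selected centers. For instance, $2k$ leaves give one chosen center a constant ratio. The additional cuts, however, depend on which center is chosen.

Priorities often vary more than the clustering does. Two clinics may use the same patient groups and disagree about which group it is worst to miss. The cuts of a tree determine which measurements are taken, whereas the labels only determine how the outcomes are read. It would be convenient to share the cuts and let each user choose the labels. Can one small tree serve all priorities in this way?

A *priority-oblivious scheme* for $C$ consists of a random unlabeled threshold tree $\mathcal T$ and, for each ranking $\pi=(c_1,\dots,c_k)$ of $C$, a possibly random labeling $\mathcal T_\pi$ of its leaves by centers. It has *profile* $\alpha_1\le\dots\le\alpha_k<\infty$ if, for every fixed ranking $\pi$, point $x\in\mathbb R^d$, and rank $i$,
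$$\mathbb E\|x-\mathcal T_\pi(x)\|_1\le\alpha_i\|x-c_i\|_1 .$$
Taking $x=c_i$ shows that a leaf containing a center must be labeled with that center. So the tree must keep points away from the leaves of wrong centers without knowing whose points matter.

**Our results.** Ignoring the ranking gives $\alpha_i=O(\log k)$. We improve this quadratically at the top ranks. Throughout, $k\ge3$.

**Theorem 1.1.** *Every set of $k$ centers has a priority-oblivious scheme with at most $10k\sqrt{\ln k}$ leaves and profile*
$$\alpha_i=O\big(\sqrt{\log k}+\log i\big).$$
*The tree and each labeling can be computed in expected polynomial time.*

Both terms are necessary for trees of near-linear size.

**Theorem 1.2.** *Fix $\kappa\ge1$. For all sufficiently large $k$ and every $i\in[k]$, there are $k$ centers for which every scheme with at most $k\ln^\kappa k$ leaves in expectation has $\alpha_i=\Omega_\kappa(\sqrt{\log k}+\log i)$.*

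We then allow larger trees.

**Theorem 1.3.** *Let $2\le B\le k$ and $\rho=\min\{\sqrt{\ln k},\ \ln k/\ln B\}$.*

1. *If $B\ge10\sqrt{\ln k}$, every set of $k$ centers has a scheme with at most $Bk$ leaves, $\alpha_1=O(\rho)$, and $\alpha_k=O(\log k)$.*
2. *There are $k$ centers for which every scheme with at most $Bk$ leaves in expectation has $\alpha_1=\Omega(\rho)$.*

Thus, at near-linear size, not knowing the top center raises its ratio from a constant to $\Theta(\sqrt{\log k})$. Enlarging the tree from $10k\sqrt{\ln k}$ leaves all the way to $ke^{\sqrt{\ln k}}$ improves this by only a constant factor. We do not determine the optimal ratio for $B=o(\sqrt{\log k})$.

## 2 PRIOR WORK

Moshkovitz et al. (2020) proved the $\Omega(\log k)$ lower bound for $k$ leaves. Gupta, Pittu, Svensson, and Yuan (2023) and Makarychev and Shan (2023) matched it by analyzing random cuts with exponential clocks. Extra leaves were used for $k$-means by Frost, Moshkovitz, and Rashtchian (2020) and by Makarychev and Shan (2022). Herold et al. (2025) find approximate nearest centers by reading few coordinates of the query. In tree terms, this bounds the depth rather than the number of leaves.

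The closest work is Anonymous (2026). For known priorities, it obtains ratio $O(\log m)$ for $m$ chosen centers with $2k$ leaves. It also obtains ratio $O_\varepsilon(\log i\,(\log\log\log i)^{1+\varepsilon})$ at rank $i$ with $O_\varepsilon(k(\log\log k)^{1+\varepsilon})$ leaves. Our tree is larger, but it serves all rankings, and its ratio is $O(\log i)$ once $\log i\ge\sqrt{\log k}$. That paper further shows that, in the worst case, $o(k\log k)$ leaves force the average ratio to be $\Omega(\log k)$. Hence no single labeling could give the guarantee of Theorem 1.1.

We borrow several ideas. Restricting the process to the two sides of a cut (Lemma 5.1) follows Makarychev and Shan (2023) and Anonymous (2026). Doubly exponential priority classes appear in the latter and in the prioritized embeddings of Elkin, Filtser, and Neiman (2015). Our random leaders play the role of the random representatives of Anonymous (2026), and our rule for changing labels resembles the method of Lepskii (1990). Theorem 1.3(2) uses the polynomial designs of Nisan and Wigderson (1994). The $\log i$ term of Theorem 1.2 adapts the code instances of Moshkovitz et al. (2020) and Anonymous (2026).

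## 3 PRELIMINARIES

A cut $\omega=(j,\theta)$ has sides $\{y:y_j\le\theta\}$ and $\{y:y_j>\theta\}$. Let $\Omega$ be the set of cuts with centers on both sides, and let $\mu$ be Lebesgue measure on their thresholds. We use only cuts from $\Omega$.

Projecting $x$ onto the bounding box of $C$ preserves its route and reduces its distances to all centers by the same amount. For upper bounds, we may therefore assume that $x$ lies in this box. For $y,z$ in the box, the set $S(y,z)$ of cuts separating them has measure $\|y-z\|_1$.

**Random cuts.** Let $\Pi$ be a Poisson process on $\Omega\times(0,\infty)$ with intensity $\mu\times dt$. The algorithm RANDOMCUTS processes the arrivals $(\omega,t)\in\Pi$ in time order and applies $\omega$ to every leaf whose centers it splits. It ends with one center in each leaf.

For nonempty $I\subseteq C$, let $R^I_t(y)$ be the set of centers in the leaf of $y$ just before time $t$, when the algorithm is run on $I$. An arrival removes from this set the centers that it separates from $y$, unless that would remove them all. We omit the superscript when $I=C$.

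Let $p_t(\omega,y)$ be the fraction of $R_t(y)$ on the same side of $\omega$ as $y$. For $\lambda>0$, the *rare cuts* of $y$ are
$$U^\lambda_t(y)=\{\omega:p_t(\omega,y)<e^{-\lambda}\}.$$
Let $N^\lambda_y(t)$ count the arrivals $(\omega,s)$ with $s\le t$ and $\omega\in U^\lambda_s(y)$. Let $A^\lambda_y(t)=\int_0^t\mu(U^\lambda_s(y))\,ds$. For a center $c$, each arrival multiplies $|R_t(c)|$ by $p_t(\omega,c)$, so
$$N_c^\lambda(t)\le(\ln k)/\lambda. \tag{1}$$

**Poisson facts.** We use three standard facts (Brémaud, 1981; Last and Penrose, 2017). A *predictable* quantity at time $t$ is determined by the arrivals strictly before $t$.

- **(P1)** For predictable $f_t(\omega)\ge0$, we have $\mathbb E\sum_{(\omega,t)\in\Pi}f_t(\omega)=\mathbb E\iint f_t(\omega)\,d\mu\,dt$.
- **(P2)** Let $N(t)$ count the arrivals in predictable sets $U_s$ up to time $t$, and let $A(t)=\int_0^t\mu(U_s)\,ds$. Then $N-A$, $(N-A)^2-A$, and $(1+v)^Ne^{-vA}$ for $v\ge-1$ are martingales, with $0^0=1$.
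- **(P3)** (Mecke's formula.) For $f\ge0$, we have $\mathbb E\sum_{z\in\Pi}f(z,\Pi)=\int\mathbb E f(z,\Pi\cup\{z\})\,d(\mu\times dt)(z)$.

## 4 PRIORITY-OBLIVIOUS EXPLAINABLE CLUSTERING WITH RANKED CENTERS

We extend the leaf of each center $c$ by *checks*, which are further cuts testing whether a point really resembles $c$. If the top center $h$ were known, we could check a cut separating $c$ from $h$. Doing this for every possible $h$ would take $k^2$ leaves.

A cheaper approach checks only cuts on which $c$ was in the minority somewhere along its path. This misses points that have all the unusual features of $c$ and many more of their own. Such a point, however, accumulates rare cuts faster than $c$ should. If the two share a path, that path is atypical for at least one of them. The algorithm can see whether it is atypical for $c$, and can afford a wider search when it is. What escapes detection is a fluctuation in a count of size $O(\log k)$, which accounts for the square root.

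**Our algorithm.** Let $\rho_0=\sqrt{\ln k}$, and let $\Lambda$ be the set of powers of two in $[1,\rho_0]$. Define
$$\lambda_c=\min\big\{\lambda\in\Lambda:\ N_c^\lambda(t)-A^\lambda_c(t)\le4\rho_0\text{ for all }t\big\}. \tag{2}$$
By (1), the largest element of $\Lambda$ always qualifies.

> **Algorithm CHECKEDCUTS**
>
> **Input:** Centers $C$ and a rate $\gamma\in(0,1]$.
> **Output:** An unlabeled threshold tree.
>
> 1. Run RANDOMCUTS. Then perform steps 2–4 for each center $c$.
> 2. Let $V_t(c)=\{\omega:1-p_t(\omega,c)\ge e^{-\lambda_c}\}$.
> 3. Sample checks $(\omega,t)$ from a fresh Poisson process of intensity $\gamma\,\mu\times dt$ on $\{(\omega,t):\omega\in V_t(c)\}$.
> 4. Replace the leaf of $c$ by a path that applies these checks in time order. A point first separated from $c$ by $(\omega,t)$ stops in a *failure leaf with time $t$*. A point that passes all checks stops in the *core leaf* of $c$.

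We encode priorities by *levels* $b:C\to\{1,2,4,\dots\}$, with at most $e^\beta$ centers of each level $\beta$. A smaller level means a higher priority. The labeling rests on the idea that a center surviving until time $t$ is probably within distance $O(b/t)$ of the point, where $b$ is its level.

> **Algorithm RELABEL**
>
> **Input:** The tree, its recorded times, and levels $b$.
> **Output:** A labeling of the leaves.
>
> 1. Order $C$ by increasing level, breaking ties uniformly at random. The *leader* of a set is its first element. Perform steps 2–4 for each center $c$.
> 2. Label the core leaf of $c$ with $c$, and set $L=c$.
> 3. Sweep through the RANDOMCUTS cuts on the path of $c$, from last to first. If the cut at time $t$ removes the leader $a$ of $R_t(c)$ and $t\|a-L\|_1>32\,b(a)$, *switch* to $L=a$.
> 4. Let $L(s)$ be the value of $L$ after the cuts with times greater than $s$ have been swept. Label each failure leaf of $c$ with time $s$ by $L(s)$.

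Only arrivals that split a leaf need to be generated. There are at most $k-1$ of them, and between them the sets $U_t^\lambda(c)$ and $V_t(c)$ are fixed unions of $O(kd)$ intervals. Together with Lemma 5.2 below, this gives expected polynomial time in real arithmetic.

## 5 ANALYSIS OF THE PRIORITY-OBLIVIOUS ALGORITHM

Fix a point $x$ and any center $h$. Write $r(c)=\|x-c\|_1$, $\delta=r(h)$, and $R^I_t=R^I_t(x)$. If $\delta=0$, then $x$ reaches the core leaf of $h$ and has cost zero, so assume $\delta>0$. We use the following notation.

- $J^I$ is the center that eventually remains in $R_t^I$, and $J=J^C$. Thus $R_t=R_t(J)$ for all $t$.
- $\eta$ is the time of the first arrival in $S(x,h)$.
- $\sigma$ is the time of the failure leaf reached by $x$, or $\infty$ if $x$ reaches a core leaf.

The label of $x$ is $L(\sigma)$ in the sweep for $J$, where $L(\infty)=J$. Since $h$ stays on the side of $x$ until time $\eta$,
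$$\text{if }t\le\eta\text{ and }c\in R_t,\text{ then no arrival before }t\text{ lies in }S(x,c). \tag{3}$$

### 5.1 The First Separating Cut

Let $\mathcal I(\omega)$ consist of the two sets into which $\omega$ splits $C$. For $\omega\in S(x,h)$ and a time $t<\eta$ at which $\Pi$ has no arrival, a prime denotes a quantity computed from $\Pi\cup\{(\omega,t)\}$.

**Lemma 5.1.** *For every nonnegative function $F$ of $\Pi$,*
$$\mathbb EF=\int_{S(x,h)}\mathbb E\Big[\int_0^\eta F'\,dt\Big]d\mu(\omega).$$
*Moreover, $\eta'=t$ and $R'_s=R_s$ for $s\le t$, and there is $I\in\mathcal I(\omega)$ such that $R'_s=R^I_s$ for all $s>t$.*

*Proof.* The formula is (P3) applied to $F$ times the indicator that $z$ is the first arrival in $S(x,h)$. The assertions about times up to $t$ are immediate.

We claim that $R^I_s=R_s\cap I$ as long as the right side is nonempty. This follows by induction on arrivals. An arrival separating $x$ from all of $R_s$ changes neither process. Any other arrival removes the separated centers from $R_s$. If a member of $I$ survives it, the arrival also removes exactly the separated centers from $R_s^I$.

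Just after the added arrival, the remaining set is $R_t\cap I\ne\varnothing$ for one side $I\in\mathcal I(\omega)$, whether or not anything was removed. By the claim, this set equals $R^I_t$. From then on, the two processes see the same arrivals. ∎

### 5.2 Proof of Theorem 1.1

We need three lemmas. They bound the size of the tree, the cost of mistakes that are not detected in time, and the cost of the labeling.

**Lemma 5.2.** *Each center has at most $4\gamma\ln k$ checks in expectation.*

**Lemma 5.3.** $\mathbb E[r(J)\mathbf 1\{\sigma\ge\eta\}]\le(16\rho_0+4/\gamma)\,\delta$.

**Lemma 5.4.** *For any choice of the numbers $\lambda_c$ as functions of $\Pi$,*
$$\mathbb E\,r(L(\sigma))\le2\,\mathbb E[r(J)\mathbf 1\{\sigma\ge\eta\}]+O\Big(b(h)+\ln k\sum_{c\ne h}e^{-2b(c)}\Big)\delta .$$

We first deduce the theorem and then prove Lemmas 5.2 and 5.3. Lemma 5.4 is proved in Appendix A.

*Proof of Theorem 1.1.* Take $\gamma=1/\rho_0$. The expected number of leaves is at most $k(1+4\rho_0)\le5k\rho_0$.

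Given a ranking, let $b(c_i)$ be the least power of two that is at least $\rho_0+\ln i$. At most $e^\beta$ centers have level $\beta$, and
$$\ln k\sum_ce^{-2b(c)}\le\rho_0^2e^{-2\rho_0}\sum_i i^{-2}=O(1).$$
With $h=c_i$, Lemmas 5.3 and 5.4 bound the expected cost by $O(\rho_0+\ln i)\delta$.

Finally, resample the tree until it has at most $10k\rho_0$ leaves. This event has probability at least $1/2$ and does not involve the ranking. Conditioning on it at most doubles every expected cost. ∎

*Proof of Lemma 5.2.* Fix $c$ and $\lambda\in\Lambda$. Write $N=N_c^\lambda$ and $A=A_c^\lambda$, and put $v=4\lambda/\rho_0$. If $N-A>4\rho_0$ at some time, then at that time (1) gives
$$N\ln(1+v)-vA\ \ge\ v(N-A)-\tfrac12v^2N\ \ge\ 16\lambda-8\lambda .$$
By (P2) and the maximal inequality for nonnegative martingales, this happens with probability at most $e^{-8\lambda}$. Hence $\Pr(\lambda_c=2\lambda)\le e^{-8\lambda}$, and
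$$\mathbb Ee^{2\lambda_c}\le e^2+\sum_{\lambda\in\Lambda}e^{-4\lambda}<8 .$$

Next let $\Phi(t)=\int_0^t\!\int_\Omega(1-p_s(\omega,c))\,d\mu\,ds$ and $\Phi=\Phi(\infty)$. On every run,
$$\sum_{(\omega,s)\in\Pi}(1-p_s(\omega,c))\le\sum_{(\omega,s)\in\Pi}\ln\frac1{p_s(\omega,c)}=\ln k .$$
So (P1) gives $\mathbb E\Phi\le\ln k$. Restarting the process at time $t$ shows in the same way that $\Phi-\Phi(t)$ has conditional mean at most $\ln k$ given the past. Therefore
$$\mathbb E\Phi^2=2\,\mathbb E\int_0^\infty(\Phi-\Phi(t))\,d\Phi(t)\le2\ln^2k .$$

Given $\Pi$, the expected number of checks is
$$\gamma\int_0^\infty\mu(V_t(c))\,dt\le\gamma e^{\lambda_c}\Phi. \tag{4}$$
By Cauchy–Schwarz, its mean is at most $4\gamma\ln k$. ∎

*Proof of Lemma 5.3.* Let $g_s=\mu(V_s(J)\cap S(x,J))$ and $G(t)=\int_0^tg_s\,ds$. By construction,
$$\Pr(\sigma\ge t\mid\Pi)=e^{-\gamma G(t)}. \tag{5}$$

**Claim 5.5.** *Suppose that $Y_t\ge0$ is predictable and nondecreasing, and that $\eta\,r(J)\le2G(\eta)+Y_\eta$ almost surely. Then*
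$$\mathbb E[r(J)\mathbf 1\{\sigma\ge\eta\}]\le2\delta\,(\mathbb EY_\eta+2/\gamma).$$

*Proof of Claim 5.5.* By (5), the left side is at most $\mathbb EF$, where
$$F=r(J)\exp\big(-\tfrac\gamma2(\eta\,r(J)-Y_\eta)_+\big).$$
In Lemma 5.1, we have $Y'_{\eta'}=Y_t\le Y_\eta$, and $J'=J^I$ for some $I\in\mathcal I(\omega)$. Thus
$$\int_0^\eta F'\,dt\le\sum_{I\in\mathcal I(\omega)}\int_0^\infty r(J^I)\,e^{-\frac\gamma2(t\,r(J^I)-Y_\eta)_+}\,dt\le2(Y_\eta+2/\gamma).$$
Take expectations and integrate over $S(x,h)$, which has measure $\delta$. ∎

We now construct $Y$. Put $\lambda=\lambda_J$ and $S=S(x,J)$. For $\omega\in S$, we have $p_s(\omega,x)=1-p_s(\omega,J)$. So each cut of $S$ lies in exactly one of $V_s(J)$ and $U^\lambda_s(x)$. Outside $S$, the sets $U_s^\lambda(x)$ and $U_s^\lambda(J)$ coincide. Also $U_s^\lambda(J)\subseteq V_s(J)$, because $e^{-\lambda}<1/2$. It follows that
$$
\begin{aligned}
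r(J)&=g_s+\mu(U^\lambda_s(x)\cap S)\\
&=g_s+\mu(U^\lambda_s(J)\cap S)+\mu(U^\lambda_s(x))-\mu(U^\lambda_s(J))\\
&\le2g_s+\mu(U^\lambda_s(x))-\mu(U^\lambda_s(J)).
\end{aligned}
$$

By (3), no arrival before $\eta$ lies in $S$. Hence $N_x^\lambda(t)=N_J^\lambda(t)$ for $t<\eta$. Integrating up to such a $t$ and using (2), we obtain
$$t\,r(J)\le2G(t)+A_x^\lambda(t)-N_x^\lambda(t)+4\rho_0 .$$
This inequality is pathwise, so the dependence of $\lambda_J$ on later arrivals is harmless. Letting $t\uparrow\eta$, we see that Claim 5.5 applies with
$$Y_t=4\rho_0+\max_{\lambda\in\Lambda}\ \sup_{s<t}\,\big|A_x^\lambda(s)-N_x^\lambda(s)\big| .$$

Fix $\lambda\in\Lambda$. Before $\eta$, each rare cut of $x$ shrinks $R_t$ by a factor of at least $e^\lambda$. Thus
$$N_x^\lambda(\eta)\le(\ln k)/\lambda+1, \tag{6}$$
which is at most $2\rho_0^2/\lambda$. By (P2) and Doob's $L^2$ inequality,
$$\mathbb E\sup_{s\le\eta}\big(A^\lambda_x(s)-N^\lambda_x(s)\big)^2\le4\,\mathbb EN_x^\lambda(\eta)\le8\rho_0^2/\lambda .$$
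These bounds sum to at most $16\rho_0^2$ over $\Lambda$. Therefore $\mathbb EY_\eta\le8\rho_0$, and the lemma follows. ∎

## A BOUNDING THE COST OF THE LABELING

We prove Lemma 5.4, keeping the notation of Section 5. The sweep of RELABEL can be run on $(R^I_t)_{t>0}$ for any nonempty $I\subseteq C$, starting from $J^I$ and using the same order and levels. Denote its values by $L^I(t)$, and let $m^I_t=\min_{c\in R_t^I}r(c)$.

A switch to $a$ at time $t$ is *bad* if
$$r(a)>\max\{r(L^I(t)),\,2m^I_t\}.$$
Both $L^I(t)$ and the bad switches at times greater than $t$ are determined by $(R^I_s)_{s>t}$ and the order.

### A.1 Good and Bad Switches

**Claim A.1.** *Let $s\le t\le\infty$. If there is no bad switch in $(s,t]$, then $r(L^I(s))\le2r(L^I(t))$. If there is a switch to $a$ at time $t>s$ and no bad switch in $(s,t)$, then $r(L^I(s))\le2r(a)$.*

*Proof.* For $u\le t$ we have $L^I(t)\in R^I_u$, and so $m_u^I\le r(L^I(t))$. A switch in $(s,t]$ that is not bad either does not increase the distance to $x$ or leaves it at most $2r(L^I(t))$. This proves the first assertion. For the second, apply the first with an endpoint slightly smaller than $t$. ∎

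To control bad switches, define
$$\theta_c^I=\sup\{t:c\in R^I_t,\ r(c)>2m^I_t\},\qquad \xi^I_c=r(c)\theta_c^I\,\mathbf 1\{r(c)\theta^I_c>16\,b(c)\},$$
with $\sup\varnothing=0$. Let $\Xi^I=\sum_{c\ne h}\xi_c^I$.

**Claim A.2.** $\mathbb E[r(J)\,\Xi]=O\big(\delta\ln k\sum_{c\ne h}e^{-2b(c)}\big)$.

*Proof.* The condition defining $\theta_c^I$ holds on an initial interval of time. During this interval, consider the cuts that separate $x$ from $c$ but not from a chosen nearest member of $R_t^I$. They have measure at least $r(c)/2$, and the arrival of any one of them removes $c$. By (P2) with $v=-1$,
$$\Pr(r(c)\theta^I_c>u)\le e^{-u/2}.$$
With $u=16b(c)$, this gives $\mathbb E(\xi_c^I)^2\le(u^2+4u+8)e^{-u/2}=O(e^{-4b(c)})$. So, for every fixed $I$, the $L^2$ norm of $\Xi^I$ is $O(\sum_{c\ne h}e^{-2b(c)})$.

For each center $c\ne x$, let $\eta_c$ be the time of the first arrival in $S(x,c)$. Put $M=\max_c r(c)\eta_c$. This is a maximum of at most $k$ standard exponential variables, so a union bound gives $\mathbb EM^2=O(\ln^2k)$.

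Apply Lemma 5.1 to $F=r(J)\Xi$, and let $I$ be the side that it provides. Since $J'=J^I\in R_t$, (3) gives $t\,r(J^I)\le M$. Also $\theta_c'\le\max\{\theta_c,\theta^I_c\}$, and hence $\Xi'\le\Xi+\Xi^I$. Therefore
$$\int_0^\eta F'\,dt\le\sum_{I\in\mathcal I(\omega)}M\,(\Xi+\Xi^I).$$
Cauchy–Schwarz and integration over $S(x,h)$ complete the proof. ∎

### A.2 The Leader and the Label at Time $\eta$

Let $a_t$ be the leader of $R_t$. For $t\le\eta$ we have $h\in R_t$, and so $b(a_t)\le b(h)$.

**Claim A.3.** $\mathbb E\,r(a_\eta)\le4\,b(h)\,\delta$.

*Proof.* Condition on the order and apply (P1) twice. This gives
$$\mathbb E\,r(a_\eta)=\delta\,\mathbb E\int_0^\eta r(a_t)\,dt=\delta\,\mathbb E\big|\{(\omega,t)\in\Pi:t\le\eta,\ \omega\in S(x,a_t)\}\big| .$$
Each counted arrival before $\eta$ removes the current leader. So the count is at most the number of centers of level at most $b(h)$ that are ever leaders.

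Now condition on $\Pi$ instead. List the centers of level $\beta$ by decreasing removal time, with $J$ removed at time $\infty$ and ties broken in a fixed way. The $j$th of them can be a leader only if it precedes the first $j-1$ in the random order, which has probability $1/j$. Level $\beta$ therefore contributes at most $1+\beta\le2\beta$ leaders in expectation. Sum over the powers of two up to $b(h)$. ∎

Let $Q^I$ be the set of times $t$ such that $t\,r(L^I(t))\le128\,b(h)$ and the sweep on $I$ has no bad switch at a time greater than $t$. Put $W=r(L(\eta))\mathbf 1\{\eta\in Q\}$.

**Claim A.4.** $\mathbb EW\le512\,b(h)\,\delta$.

*Proof.* For $t\in Q^I$, Claim A.1 gives
$$\int_{Q^I\cap(0,t]}r(L^I(s))\,ds\le2t\,r(L^I(t))\le256\,b(h).$$
Taking the supremum over $t\in Q^I$ gives the same bound for the integral over all of $Q^I$. Condition on the order and apply Lemma 5.1, using
$$W'\le\sum_{I\in\mathcal I(\omega)}r(L^I(t))\mathbf 1\{t\in Q^I\}. \qquad ∎$$

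### A.3 Proof of Lemma 5.4

**Case 1: There is a bad switch at a time greater than $\sigma$.** Take the smallest such time $t$, and let the switch be to $c$. Claim A.1 gives $r(L(\sigma))\le2r(c)$. Since the switch is bad, $\sigma<t\le\theta_c$ and
$$32\,b(c)<t\|c-L(t)\|_1\le2t\,r(c).$$
Hence $\xi_c>0$. Treating $c=h$ separately, the cost is at most
$$2\delta+2\sum_{c\ne h}r(c)\,\mathbf 1\{\xi_c>0,\ \sigma<\theta_c\}.$$
By (5), $\Pr(\sigma<\theta_c\mid\Pi)\le\theta_c\,r(J)$. So this case contributes at most $2\delta+2\,\mathbb E[r(J)\Xi]$.

**Case 2: There is no such switch, and $\sigma\ge\eta$.** Claim A.1 with $t=\infty$ bounds the cost by $2r(J)$.

**Case 3: There is no such switch, and $\sigma<\eta$.** Let $a=a_\eta$. If $a=J$, the cost is at most $2r(a)$. Otherwise $a$ is removed at some time $t\ge\eta$, while still the leader. If the sweep switches to $a$, the cost is again at most $2r(a)$.

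If it does not switch, then $\|a-L(t)\|_1\le32\,b(h)/\eta$. Claim A.1 gives
$$r(L(\eta))\le2r(a)+64\,b(h)/\eta\le\max\{4r(a),\,128\,b(h)/\eta\}.$$
Thus $r(L(\eta))\le4r(a)$ or $\eta\in Q$. One more application of Claim A.1 bounds the cost by $8r(a)+2W$.

**Final calculation.** Adding the three cases,
$$\mathbb E\,r(L(\sigma))\le2\,\mathbb E[r(J)\mathbf 1\{\sigma\ge\eta\}]+2\delta+2\,\mathbb E[r(J)\Xi]+8\,\mathbb E\,r(a_\eta)+2\,\mathbb EW .$$
Claims A.2–A.4 give the lemma. ∎

## B PRIORITY-OBLIVIOUS CLUSTERING WITH MORE LEAVES

*Proof of Theorem 1.3(1).* If $\ln B\le\rho_0$, use Theorem 1.1. Otherwise $\rho=\ln k/\ln B\ge1$. Run CHECKEDCUTS with $\gamma=1/10$, replacing (2) by the fixed value $\lambda_c=\lambda=\frac12\ln B$.

We have $\ln k\le\ln^2B\le3\sqrt B$. By (4) and $\mathbb E\Phi\le\ln k$, each center has at most $0.3B$ checks in expectation. Since $B\ge10$, the expected number of leaves is at most $Bk/2$.

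Every cut of $S(x,J)$ lies in $V_s(J)$ or in $U_s^\lambda(x)$, so $\eta\,r(J)\le G(\eta)+A_x^\lambda(\eta)$. The bound (6) holds for every $\lambda>0$, and with (P1) it gives $\mathbb EA_x^\lambda(\eta)\le2\rho+1$. Claim 5.5 with $Y=A_x^\lambda$ yields
$$\mathbb E[r(J)\mathbf 1\{\sigma\ge\eta\}]=O(\rho)\,\delta .$$

Give $c_1$ level $1$. Give every other center the least power of two that is at least $\ln k$. Lemma 5.4 gives ratio $O(\rho+(\ln k)/k)=O(\rho)$ for $c_1$ and $O(\log k)$ for the others. Resampling until there are at most $Bk$ leaves at most doubles these bounds. ∎

## C LOWER BOUNDS FOR PRIORITY-OBLIVIOUS EXPLAINABLE CLUSTERING

On a Boolean cube, a threshold tree acts as a tree that queries bits. After pruning, no bit is queried twice on a path. Also, since all $\alpha_i$ are finite, almost surely every center is assigned to itself under every ranking.

### C.1 The Top Center

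*Proof of Theorem 1.3(2).* Let $D=\lfloor\rho/10\rfloor$. Since $\alpha_1\ge1$ always holds, we may assume $D\ge2$. Then
$$\frac{\ln k}{D}\ge10\max\{\sqrt{\ln k},\ln B\}\ge90D+\ln B .$$
By Bertrand's postulate, choose a prime $q$ between $k^{1/D}/14$ and $k^{1/D}/7$. It satisfies
$$q\ge200D,\qquad(7q)^D\le k,\qquad q^{D+1}\ge26Bk .$$

**The instance.** Index $d=2Dq$ coordinates by $\{1,\dots,2D\}\times\mathbb F_q$, and identify sets with their indicator vectors. There are two kinds of centers.

- The *small* centers are all sets of size at most $D$. There are at most $(2eq)^D$ of them.
- The *large* centers are the $q^D$ graphs $\{(u,f(u)):1\le u\le2D\}$ of polynomials $f$ over $\mathbb F_q$ of degree less than $D$.

Any $D$ coordinates lie in at most one large center. There are at most $(7q)^D$ centers so far, and we add distant points to make exactly $k$.

Fix an outcome of the tree, with $\ell$ leaves, in which every center is assigned to itself under every ranking. Call a leaf *light* if at most $D$ answers on its path are ones. A light leaf contains the small center formed by those ones, so it carries that label under every ranking. We show that many points next to large centers end in light leaves.

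**Many large centers have long paths.** Let $n=\lfloor Dq/6\rfloor$. Consider the nodes of depth at most $n$ at which the $D$th one has just been received. Each is determined by the positions of the ones in its answer sequence. Their number is thus at most
$$\binom nD\le(eq/6)^D\le q^D/2 .$$
Each is reached by at most one large center. So at least $q^D/2$ large centers receive fewer than $D$ ones in their first $n$ queries. Call them *slow*. A large center cannot end in a light leaf, so the path of a slow center is longer than $n$.

**Few of their neighbors avoid light leaves.** Consider pairs $(h,j)$ in which $h$ is slow and $j\notin h$ is one of the first $n$ coordinates queried on $h$. Since $n-D\ge d/13$, there are at least $q^Dd/26$ such pairs.

The point $x=h\cup\{j\}$ follows $h$ until $j$ is queried. So $j$ is among the first $D$ ones on its path. If the leaf of $x$ is not light, then the first $D+1$ ones on that path consist of $j$ and $D$ elements of $h$. The leaf and the position of $j$ among these ones then determine the pair. Thus at most $D\ell$ of the pairs avoid light leaves.

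**The cost.** Choose a large center $h$ and a coordinate $j$ uniformly, independently of each other and of the scheme. Rank $h$ first and let $x=h\cup\{j\}$. Then $x$ reaches a light leaf with probability at least
$$\frac1{26}-\frac{D\,\mathbb E\ell}{q^Dd}\ \ge\ \frac1{26}-\frac{Bk}{2q^{D+1}}\ \ge\ \frac1{52}.$$
There its cost is at least $D$, while $\|x-h\|_1\le1$. Hence $\alpha_1\ge D/52=\Omega(\rho)$. ∎

### C.2 All Ranks

*Proof of Theorem 1.2.* Let $B=\ln^\kappa k$. For large $k$, Theorem 1.3(2) gives $\alpha_i\ge\alpha_1=\Omega(\sqrt{\log k})$. It remains to prove $\alpha_i=\Omega_\kappa(\log i)$ when $\log_2i\ge\sqrt{\ln k}$.

Let $d=\lceil6\log_2i\rceil$. By the Gilbert–Varshamov bound, $\{0,1\}^d$ contains $i$ points with pairwise distances at least $d/4$. Take $\lfloor k/i\rfloor$ copies of this code, translating the $j$th by $(3j,\dots,3j)$. Add distant points to make exactly $k$ centers.

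A cut splits at most one of the translated cubes. So some cube is split by at most $2Bi$ internal nodes in expectation. Restricted to this cube, the tree has at most $3Bi$ leaves in expectation. Rank the centers of this cube first.

Put $D=\lfloor\frac12\log_2i\rfloor$, $s=\lceil2\kappa\rceil+1$, and $p=16s/D=O_\kappa(1/\sqrt{\ln k})$. Choose a center $c$ of the cube uniformly, and obtain $x$ by flipping each bit independently with probability $p$. If $x$ is labeled $c$, then one of the following events occurs in the restricted tree.

1. *The center $c$ labels a leaf of depth less than $D$.* There are at most $2^D\le\sqrt i$ such leaves, so this has probability at most $1/\sqrt i$.
2. *At least $D$ bits are queried, and fewer than $s$ of the first $D$ are flipped.* The flips of successively queried bits are independent. By Chebyshev's inequality, this has probability at most $16s/(15s)^2<1/14$.
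3. *The point $x$ reaches a leaf labeled $c$ whose path disagrees with $c$ in at least $s$ bits.* Each leaf contributes probability at most $p^s/i$. The total is at most $3Bp^s=o(1)$.

For large $k$, the label therefore differs from $c$ with probability at least $1/2$. Since $\mathbb E\|x-c\|_1=pd$, the triangle inequality bounds the expected cost from below by $d/8-pd$. The profile bounds it from above by $\alpha_i\,pd$. Thus
$$\alpha_i\ge\frac1{8p}-1=\Omega_\kappa(\log i). \qquad ∎$$
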